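\documentclass[12pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}{\widehat{n}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}

\title{Estimating Any Set Expression from Any Mergeable Distinct Counter under Ideal Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data stream systems keep a small mergeable sketch of each stream in order to count distinct elements, and are then asked for the sizes of intersections and differences. Accurate estimators for these queries have been designed one sketch at a time. The generic method, inclusion--exclusion, has an error bound that is exponential in the number $k$ of streams. We show that this blow-up can be avoided for every sketch. Take any mergeable sketch that uses a fully random hash function and counts sets of every size with relative root-mean-square error $\eps$. From the sketches of $k$ sets whose union has $u$ elements, we estimate the size of any set expression with root-mean-square error $O(\eps u\sqrt{\log(k+1)})$. The estimator uses the sketch as a black box: it inserts a random number of dummy elements before applying inclusion--exclusion. For fixed $k$ and a given bound on $u$, its mean squared error is at most a constant times the Cram\'er--Rao bound of a bitmap with $O(\eps^{-2})$ cells, for every expression and every Venn diagram with nonempty regions. The number of calls to the sketch can be exponential. We give upper and lower bounds on this number, and show that for a $k$-way intersection with $\eps=1/k$ and additive error a small constant fraction of the bound on $u$, the best black-box cost is $2^{\Theta(\sqrt k)}$.
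\end{abstract}

\section{Introduction}\label{sec:intro}

A data stream with repetitions is often too large to store, and is replaced by a sketch from which the number of distinct elements can be estimated. The sketches in common use are \emph{mergeable}: the sketch of a union can be computed from the sketches of its parts. Probabilistic counting \cite{FM}, HyperLogLog \cite{HLL}, min/max sketches and bottom-$m$ samples \cite{Beyer} all have this property. We call a mergeable sketch, together with its cardinality estimator, a \emph{counter}.

Many queries are not unions. An operator with one counter per router may want the number of flows that crossed all of $k$ routers, or that crossed the first and missed the rest. In general we have sets $A_1,\dots,A_k$ and an expression built from them by unions, intersections and differences. We want its size $n$, and only the $k$ sketches are available. Let $u$ be the size of the union of all the sets.

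Every such $n$ is a signed sum of sizes of unions, so any counter can be used through inclusion--exclusion. But the sum has up to $2^k-1$ terms, and each carries its own error. The established remedy is to look inside the sketch. Cohen, Katzir and Yehezkel \cite{CKY} derived the joint likelihood of two max sketches, proposed the Maximum Likelihood (ML) estimator of the intersection, and computed its Cram\'er--Rao bound. Similar estimators exist for other sketches \cite{Ertl,Ting}. Each depends on the internal structure of one sketch, and none says what a different counter can do.

This leaves a basic question. If all we know about a counter is that it counts accurately, how well does it determine intersections and other set expressions?

Our answer holds under ideal (fully random) hashing, for counters whose relative root-mean-square error (RMSE) is at most $\eps$. Our contributions are as follows.
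\begin{enumerate}
\item We give one estimator that works for every such counter and every expression. If the counter is accurate at all sizes, the mean squared error (MSE) is
\[
O\bigl(\eps^2(u^2+nu\log(k+1))\bigr)
\]
with an absolute constant (Theorem~\ref{thm:main}). So any expression is estimated almost as accurately as the union. The estimator only merges sketches, inserts dummy elements and reads cardinality estimates.
\item For fixed $k$ and a given bound $U\ge u$, we bound the MSE by an explicit function of the expression and the Venn diagram. This function is, up to a constant, the Cram\'er--Rao bound of a bitmap that satisfies the same accuracy hypothesis (Theorem~\ref{thm:opt}). In this sense the bitmap is the least informative counter. For two sets and $U=\Theta(u)$, every counter gives MSE $O(\eps^2|A||B|)$ for $|A\cap B|$ and $O(\eps^2|A\setminus B|\,u)$ for $|A\setminus B|$.
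\item We bound the number of calls that a black-box estimator needs, from above and below, by the square of an approximate weight of the expression, up to factors in $\eps$ and $\log k$ and a constant in the target error (Theorem~\ref{thm:calls}). We also show that neither the dummy elements nor the hashing can be dispensed with.
\end{enumerate}
We do not know whether the factor $\log(k+1)$ is necessary. Our constants are not optimized, and a particular sketch with its own estimator can do better than a guarantee that covers all counters.

Section~\ref{sec:related} reviews earlier schemes. Section~\ref{sec:scheme} presents the new scheme, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:opt} proves the optimality results, and Section~\ref{sec:conclusion} concludes.

\section{Related Work and Previous Schemes}\label{sec:related}

Earlier schemes for set expressions belong to three families.
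\begin{enumerate}
\item \emph{Inclusion--exclusion.} This is Scheme-1 of \cite{CKY}. It applies to every counter. For a $k$-way intersection, the counter's guarantee and the triangle inequality give RMSE at most $2^k\eps u$.
\item \emph{Sample-based schemes.} These sketches retain sampled elements, whose membership in the other sets can be tested \cite{Beyer,Broder,Dasu,Theta,GGR}. They include Schemes 2 and 3 of \cite{CKY}. Some handle arbitrary expressions with RMSE $O(\eps\sqrt{nu})$, but they do not apply to a counter that retains no sample.
\item \emph{Likelihood-based schemes.} These use the joint distribution of specific sketches: max sketches in \cite{CKY}, minimum-value sketches in \cite{Ting}, and pairs of HyperLogLog sketches in \cite{Ertl}. For two max sketches with $m$ hash functions, the Cram\'er--Rao bound in \cite{CKY} is at most $nu/m$.
\end{enumerate}
Pagh, St\"ockel and Woodruff \cite{PSW} ask how many bits a summary designed for intersections needs. Our question is about a sketch that was designed only for counting.

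Approximate inclusion--exclusion \cite{KLS,LN} replaces the exact formula by a polynomial of degree about $\sqrt k$. Its coefficients are still exponentially large in $\sqrt k$. A recent preprint \cite{Adaptive} shows that the adaptive version of that problem takes $2^{\Theta(\sqrt k)}$ queries for a constant approximation factor and a large universe. Section~\ref{sub:calls} applies the polynomial method of this line of work in our model. The difference in our setting is that a counter can also be evaluated on padded sets. This removes the exponential growth of the error, although not that of the running time.

Several theorems about arbitrary counters are known, and they are mainly negative. Accurate counters cannot be private \cite{DLB}, and they can be broken by adaptive queries \cite{Attack}. The attack in \cite{Attack} adjoins a random base set to its queries and randomizes their size. We use similar operations for estimation. Pettie and Wang \cite{PW} study how much information about the cardinality a counter can hold per bit. Woodruff and Zhou \cite{WZ} introduced difference estimators, which estimate a small increase in a count more accurately than the count itself. Our bound for $|A\setminus B|$ is a single-query guarantee of this kind for every counter.

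Our tools are classical. We use the decomposition of Hoeffding \cite{Hoeffding} and Efron and Stein \cite{ES}, and the fact that averaging over part of a sample damps its high-order terms (see \cite{DKS}). Our padding distribution is a convolution of intervals of decreasing length, as in the standard construction of smooth cutoff functions \cite[Section 1.3]{Hormander}. To our knowledge, the estimator and its guarantees are new.

\section{A New Padding Scheme for Arbitrary Counters}\label{sec:scheme}

\subsection{Counters and Set Expressions}

A hash function $h$ assigns independent, identically distributed values to the elements, in an arbitrary probability space. The sketch of a finite set $Y$ is a function of the set of hash values $h(Y)$. The sketch of $Y\cup Y'$ can be computed from those of $Y$ and $Y'$. The counter's estimate $F(Y)$ is a real function of the sketch of $Y$. All these maps are measurable, and may depend on a random seed that is independent of $h$.

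Let $0<\eps\le1$. The counter is \emph{$\eps$-accurate} on a range of sizes if
\[
\E\,(F(Y)-|Y|)^2\le\eps^2|Y|^2
\]
for every set $Y$ whose size is in that range. We do not assume that $F$ is unbiased, monotone or smooth. The input sets are independent of $h$ and of the seed, and $u\ge1$. We assume a supply of identifiers that do not occur in the input, such as those with a reserved prefix.

Write $[k]=\{1,\dots,k\}$ and $X=\bigcup_iA_i$. The \emph{region} of an element $e\in X$ is $x_e=\{i:e\in A_i\}$. A set expression is a function $\varphi:2^{[k]}\to\{0,1\}$ with $\varphi(\emptyset)=0$, and its size is
\[
n=\sum_{e\in X}\varphi(x_e).
\]
It will be useful to allow $\varphi$ to take values in $[-1,1]$; we call such a $\varphi$ a \emph{query}. Its inclusion--exclusion coefficients are
\begin{equation}\label{eq:c}
c_S=-\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\varphi([k]\setminus T),\qquad S\subseteq[k].
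\end{equation}
Table~\ref{tab:notation} lists the remaining notation. Lemma~\ref{lem:ie} below shows that $n=\sum_Sc_S\,y(S)$.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
notation & meaning\\\hline
$X_S$, \ $y(S)$ & $\bigcup_{i\in S}A_i$ and its size\\\hline
$\nu_x$ & the number of elements in region $x\ne\emptyset$\\\hline
$o_x(S)$ & $1$ if $x\cap S\neq\emptyset$, and $0$ otherwise\\\hline
$o_e$, \ $o_T$ & $o_{x_e}$, and $\prod_{e\in T}o_e$ for a set $T$ of elements\\\hline
$o_I$, \ $\nu_I$ & $\prod_{x\in I}o_x$ and $\prod_{x\in I}\nu_x$ for a set $I$ of regions\\\hline
$\Lambda(g)$ & $\sum_{S\subseteq[k]}c_S\,g(S)$\\\hline
$\norm c$ & $\sum_{S\subseteq[k]}|c_S|$\\\hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\subsection{The New Scheme}

Suppose first that we could add dummy elements to each union $X_S$ until it had exactly $N=16u$ elements, and then average $F$ over the dummies. All $2^k$ estimates would come from the same symmetric function of $N$ hash values. The error of this function is a sum of orthogonal terms, one for each subset of its arguments. A term that involves $j$ input elements passes through inclusion--exclusion with a coefficient of at most $2^j$, whatever $k$ is. Averaging removes every term that involves a dummy, and at most a fraction $16^{-j}$ of the terms of order $j$ remain. The total error would therefore be $O(\eps u)$.

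We cannot pad to an exact size, because the sizes $y(S)$ are unknown, and $F$ may behave quite differently at different sizes. Instead we add a random number of dummies. Its distribution must be smooth enough to withstand differences of order $k$, and this is the source of the logarithmic factor.

\begin{algo}[Padded inclusion--exclusion]\label{alg:pad}
The input consists of the sketches of $A_1,\dots,A_k$, a query $\varphi$, an integer $U\ge u$ and an integer $d\ge1$.
\begin{enumerate}
\item[1)] Let $M=\lceil16U(1+\frac12+\dots+\frac1d)\rceil$. Define the random integer
\[
z=M+\zeta_0+\zeta_1+\dots+\zeta_d ,
\]
where the $\zeta_i$ are independent, $\zeta_0$ is uniform on $\{0,\dots,M-1\}$, and $\zeta_i$ is uniform on $\{0,\dots,\lceil16U/i\rceil-1\}$ for $i\ge1$.
\item[2)] For each $S\subseteq[k]$, including $S=\emptyset$, let $G(S)$ be the mean of $F(X_S\cup Z)-z$, where $Z$ consists of $z$ new elements. The mean is over $z$ and the hash values of $Z$ only.
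\item[3)] Return $\hn=\sum_Sc_S\,G(S)$.
\end{enumerate}
\end{algo}

The value $\hn$ depends on the input only through the $k$ sketches. In the \emph{sampled version}, we replace steps 2 and 3 by the average of $q$ independent trials. A trial draws $S$ with probability $|c_S|/\norm c$, draws $z$ and a fresh $Z$, and returns
\[
\norm c\,\operatorname{sign}(c_S)\,\bigl(F(X_S\cup Z)-z\bigr).
\]
Each trial makes one call to $F$.

\subsection{The Error of the New Estimator}

To run the scheme without knowing $u$, take $U$ to be the smallest power of two that is at least $\max\{1,2F(X)\}$. Set $d=k$ and clip the output to $[0,U]$.

\begin{theorem}\label{thm:main}
Suppose that the counter is $\eps$-accurate at all sizes. For every $k$, every set expression and every input, the resulting estimator satisfies
\[
\E\,(\hn-n)^2=O\bigl(\eps^2(u^2+nu\log(k+1))\bigr).
\]
The same holds for the sampled version with $O\bigl(\norm c^2(\eps^{-2}+\log^2(k+1))\bigr)$ calls to $F$, where $\norm c\le3^k$. The implied constants are absolute.
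\end{theorem}

\section{An Analysis of the New Scheme}\label{sec:analysis}

Until the proof of Theorem~\ref{thm:main}, the parameters $U\ge u$ and $d$ are fixed, and the counter is assumed to be $\eps$-accurate only on $[M,4M]$. Put $B=8U$, so that $M\ge2B$. For a random variable $Y$, write $\norm Y_2=(\E Y^2)^{1/2}$.

\subsection{Preliminaries}

\subsubsection{The Inclusion--Exclusion Functional}

\begin{lemma}\label{lem:ie}
For every query, $\norm c\le3^k$, $\Lambda(1)=0$ and $\Lambda(y)=n$. For all regions $x_1,\dots,x_j$ with $j\ge1$,
\begin{equation}\label{eq:delta}
\Lambda(o_{x_1}\cdots o_{x_j})=\sum_{\emptyset\ne J\subseteq[j]}(-1)^{|J|+1}\varphi\Bigl(\bigcup_{i\in J}x_i\Bigr).
\end{equation}
In particular, $|\Lambda(o_{x_1}\cdots o_{x_j})|\le2^j$.
\end{lemma}

\begin{proof}
Eq.~(\ref{eq:c}) gives $|c_S|\le2^{|S|}$, and so $\norm c\le3^k$. By M\"obius inversion, $\sum_{S\subseteq T}c_S=-\varphi([k]\setminus T)$ for all $T$. Put $\chi_x=1-o_x$, the indicator of $S\subseteq[k]\setminus x$. Then $\Lambda(\chi_x)=-\varphi(x)$ for every $x\subseteq[k]$, and $x=\emptyset$ gives $\Lambda(1)=0$. Since $\chi_x\chi_{x'}=\chi_{x\cup x'}$, expanding $\prod_i(1-\chi_{x_i})$ gives (\ref{eq:delta}). Finally, $y=\sum_eo_e$ and $\Lambda(o_e)=\varphi(x_e)$.
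\end{proof}

The error will be expressed through the quantities
\[
Q_j=\sum_{(e_1,\dots,e_j)\in X^j}\Lambda(o_{e_1}\cdots o_{e_j})^2,\qquad
V=MQ_1+\sum_{j\ge2}B^{2-j}Q_j .
\]
The tuples are ordered and may contain repetitions. By Lemma~\ref{lem:ie}, $Q_j\le(4u)^j$, and therefore
\begin{equation}\label{eq:Vcrude}
V\le MQ_1+32u^2 .
\end{equation}
Also $Q_1\le u$, and $Q_1=n$ for a set expression.

\subsubsection{The Hoeffding Decomposition}

We use the following standard fact \cite{ES,Hoeffding}. A square-integrable symmetric function $R$ of independent, identically distributed variables $\theta_1,\dots,\theta_N$ can be written as
\[
R=\sum_{J\subseteq[N]}f_{|J|}\bigl((\theta_i)_{i\in J}\bigr),
\]
where each $f_j$ is symmetric and has mean zero in each argument when the others are fixed. Consequently, terms with different $J$ are orthogonal, and $\E R^2=\sum_j\binom Nj\E f_j^2$. Averaging $R$ over some of the variables deletes exactly the terms that involve them.

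For $N\in[M,4M]$ and each value of the seed, apply this to $F-N$, viewed as a function of $N$ hash values. Call the components $f_{N,j}$. For $T\subseteq X$, write $f_N(T)$ for $f_{N,|T|}$ evaluated at the hash values of the elements of $T$. If $|Z|=N-y(S)$, then averaging over $Z$ gives
\begin{equation}\label{eq:cond}
\E_Z\bigl[F(X_S\cup Z)\bigr]-N=\sum_{T\subseteq X}o_T(S)f_N(T).
\end{equation}
By Jensen's inequality, the $L^2$ norm of (\ref{eq:cond}) is at most $\eps N\le4\eps M$.

\begin{lemma}\label{lem:damp}
For $N\in[M,4M]$ and any constants $\gamma_T$,
\[
\Bigl\lVert\sum_{T\subseteq X}\gamma_Tf_N(T)\Bigr\rVert_2\le4\eps M\Bigl(\sum_{T\subseteq X}|T|!\,(2/M)^{|T|}\gamma_T^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The terms are orthogonal, and $\E f_{N,j}^2\le\eps^2N^2/\binom Nj$. For $j\le u$ we have $j!\binom Nj\ge(M-u)^j\ge(M/2)^j$.
\end{proof}

\subsubsection{The Padding Distribution}

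Let $w$ be the probability mass function of $z$, viewed as a sequence on $\mathbb Z$. Define the shift $\tau$ by $(\tau w)(N)=w(N-1)$, and put $\nabla=\tau-1$. The $\ell_1$ norm of a sequence is $\norm\cdot_1$.

\begin{lemma}\label{lem:smooth}
The sequence $w$ is supported on $[M,3M]$. For $1\le\ell\le d+1$,
\[
\norm{\nabla^\ell w}_1\le\frac2M\cdot\frac{(\ell-1)!}{B^{\ell-1}} .
\]
\end{lemma}

\begin{proof}
The support bound holds because $\zeta_0<M$ and $\sum_{i\ge1}\zeta_i\le\sum_{i\le d}16U/i\le M$. The sequence $w$ is a shifted convolution of uniform distributions on intervals. Applying $\nabla$ to a uniform distribution on $L$ consecutive integers gives a sequence of norm $2/L$. Apply one factor $\nabla$ to the distribution of each of $\zeta_0,\dots,\zeta_{\ell-1}$. The resulting norms are at most $2/M,\,1/B,\dots,(\ell-1)/B$. The other distributions have norm $1$, and the $\ell_1$ norm is submultiplicative under convolution.
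\end{proof}

\subsection{The General Error Bound}

\begin{theorem}\label{thm:general}
If $u\le U$ and the counter is $\eps$-accurate on $[M,4M]$, then for every query Algorithm~\ref{alg:pad} satisfies
\[
\norm{\hn-n}_2\le12\,\eps\sqrt V+4\,\eps u\norm c8^{-d}.
\]
The second term can be omitted when $d\ge2^k-1$. If $F$ is unbiased on $[M,4M]$, then $\hn$ is unbiased.
\end{theorem}

\begin{proof}
By (\ref{eq:cond}),
\[
G(S)=y(S)+\sum_Nw(N-y(S))\sum_{T\subseteq X}o_T(S)f_N(T).
\]
Since $\Lambda(y)=n$, it follows that
\begin{equation}\label{eq:error}
\hn-n=\sum_Sc_S\sum_N(\tau^{y(S)}w)(N)\sum_{T\subseteq X}o_T(S)f_N(T).
\end{equation}
If $F$ is unbiased, every $f_N(T)$ has mean zero, which proves the last claim.

\medskip\noindent\emph{Step 1: expanding the unknown shift.}
Put $D_x=\tau^{\nu_x}-1$ and $D_I=\prod_{x\in I}D_x$. Since $y(S)=\sum_x\nu_xo_x(S)$ and $o_x(S)\in\{0,1\}$,
\[
\tau^{y(S)}=\prod_x\bigl(1+o_x(S)D_x\bigr).
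\]
Fix an order on the regions and expand this product. Group the sets of more than $d$ regions according to their first $d+1$ members. This gives
\begin{equation}\label{eq:expand}
\tau^{y(S)}=\sum_{|I|\le d}o_I(S)D_I+\sum_{|I|=d+1}o_I(S)D_I\,\tau^{s(I,S)},
\end{equation}
where $s(I,S)=\sum_{x>\max I}\nu_xo_x(S)$.

Each term of (\ref{eq:expand}) is a combination of shifts by amounts in $[0,u]$. Applied to $w$, it gives a sequence supported on $[M,4M]$. Also $D_x=\nabla(1+\tau+\dots+\tau^{\nu_x-1})$, so
\begin{equation}\label{eq:DI}
\norm{D_Iw}_1\le\nu_I\,\bigl\lVert\nabla^{|I|}w\bigr\rVert_1,
\qquad\text{and}\qquad
\sum_{|I|=\ell}\nu_I\le\frac{u^\ell}{\ell!}.
\end{equation}

Substituting (\ref{eq:expand}) into (\ref{eq:error}) yields $\hn-n=\sum_{\ell=0}^dE_\ell+E_*$. Here $E_*$ comes from the second sum in (\ref{eq:expand}), and
\[
E_\ell=\sum_{|I|=\ell}\sum_N(D_Iw)(N)\sum_{T\subseteq X}\Lambda(o_To_I)f_N(T).
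\]

\medskip\noindent\emph{Step 2: the main terms.}
For a set $I$ of regions, define
\[
K_I=\sum_{j\ge0}(2/M)^j\sum_{(e_1,\dots,e_j)\in X^j}\Lambda(o_{e_1}\cdots o_{e_j}o_I)^2 .
\]
A set $T$ has $|T|!$ orderings. Hence Lemma~\ref{lem:damp} and the triangle inequality give
\begin{equation}\label{eq:El}
\norm{E_\ell}_2\le4\eps M\sum_{|I|=\ell}\norm{D_Iw}_1\sqrt{K_I}.
\end{equation}

For $\ell=0$ we have $\norm w_1=1$, and the term $j=0$ of $K_\emptyset$ vanishes because $\Lambda(1)=0$. Using $2/M\le1/B$,
\[
M^2K_\emptyset=2MQ_1+4\sum_{j\ge2}(2/M)^{j-2}Q_j\le4V .
\]
Thus $\norm{E_0}_2\le8\eps\sqrt V$.

Now let $\ell\ge1$. There are exactly $\ell!\,\nu_I$ ordered $\ell$-tuples with one element in each region of $I$. Therefore
\[
\sum_{|I|=\ell}\nu_IK_I\le\frac1{\ell!}\sum_{j\ge0}B^{-j}Q_{j+\ell}\le\frac{B^{\ell-2}}{\ell!}\,V .
\]
The Cauchy--Schwarz inequality and (\ref{eq:DI}) give
\[
\sum_{|I|=\ell}\nu_I\sqrt{K_I}\le\frac{u^{\ell/2}B^{\ell/2-1}}{\ell!}\sqrt V .
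\]
Combining this with (\ref{eq:DI}), (\ref{eq:El}) and Lemma~\ref{lem:smooth},
\[
\norm{E_\ell}_2\le4\eps M\cdot\frac{2(\ell-1)!}{MB^{\ell-1}}\cdot\frac{u^{\ell/2}B^{\ell/2-1}}{\ell!}\sqrt V
=\frac{8\eps}\ell\Bigl(\frac uB\Bigr)^{\ell/2}\sqrt V .
\]
Since $u/B\le1/8$ and $\sum_{\ell\ge1}8^{-\ell/2}/\ell<1/2$, the terms $E_0,\dots,E_d$ contribute at most $12\eps\sqrt V$ in total.

\medskip\noindent\emph{Step 3: the remainder.}
For $E_*$ we use the triangle inequality over $S$, $I$ and $N$. A shift does not change the $\ell_1$ norm, and (\ref{eq:cond}) has $L^2$ norm at most $4\eps M$. Hence
\[
\norm{E_*}_2\le\norm c\cdot\frac{u^{d+1}}{(d+1)!}\cdot\frac{2\,d!}{MB^d}\cdot4\eps M
=\frac{8\eps u\norm c}{d+1}\Bigl(\frac uB\Bigr)^d\le4\eps u\norm c8^{-d}.
\]
If $d\ge2^k-1$, there is no set of $d+1$ regions, and $E_*=0$.
\end{proof}

\begin{lemma}\label{lem:sample}
Under the hypotheses of Theorem~\ref{thm:general}, using $q$ trials increases the MSE by at most $\norm c^2(U+4\eps M)^2/q$. In particular, $q=\lceil\norm c^2(1/\eps+4M/U)^2\rceil$ trials increase it by at most $\eps^2U^2$.
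\end{lemma}

\begin{proof}
Given the seed and the hash values of $X$, the trials are independent and have mean $\hn$. For fixed $S$ and $z$, the variable $F(X_S\cup Z)-z$ is $y(S)$ plus an error of $L^2$ norm at most $4\eps M$. So each trial has second moment at most $\norm c^2(U+4\eps M)^2$.
\end{proof}

\subsection{Analysis of Arbitrary Expressions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First fix $U\ge u$ and take $d=k$. Then $M=O(U\log(k+1))$, and $\norm c8^{-d}\le(3/8)^k$. Theorem~\ref{thm:general}, Eq.~(\ref{eq:Vcrude}) and Lemma~\ref{lem:sample} show that both versions of the estimator have MSE
\begin{equation}\label{eq:fixedU}
O\bigl(\eps^2(U^2+nU\log(k+1))\bigr),
\end{equation}
with the stated number of calls. Clipping to $[0,U]$ cannot increase the error.

Now let $U$ be chosen from $F(X)$. On the event $|F(X)-u|\le u/2$, it is one of the at most three powers of two in $[u,6u)$. On this event the squared error is at most the sum of the squared errors for these three fixed values. By (\ref{eq:fixedU}), the event contributes $O(\eps^2(u^2+nu\log(k+1)))$ to the MSE.

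On the complementary event, $u<2|F(X)-u|$. The error of the clipped estimate is then at most
\[
\max\{u,U\}\le4u+4|F(X)-u|\le12\,|F(X)-u| .
\]
This contributes at most $144\eps^2u^2$.
\end{proof}

\subsection{Analysis of the $k$-Way Intersection}

For intersections, the term $u^2$ can be replaced by the square of the size of a single set. A sufficiently small intersection is then estimated as accurately as the largest set is counted.

\begin{corollary}
Let $n=|A_1\cap\dots\cap A_k|$, and suppose that $|A_i|\le a$ for all $i$. Under the hypotheses of Theorem~\ref{thm:general}, with $d=k$,
\[
\E\,(\hn-n)^2=O\bigl(\eps^2(a^2+nU\log(k+1))\bigr).
\]
\end{corollary}

\begin{proof}
Consider a tuple $(e_1,\dots,e_j)$ with $j\ge2$. If all its elements lie in the intersection, it contributes $1$ to $Q_j$. Otherwise we may delete those that do, because $o_{[k]}o_x=o_x$. By (\ref{eq:delta}), the tuple then contributes only if the regions of its remaining elements cover $[k]$. In that case one remaining element lies in $A_1$, and another lies in the first set that does not contain this element. At most $j^2a^2u^{j-2}$ tuples have this property. Hence
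\[
Q_j\le n^j+4^jj^2a^2u^{j-2},
\]
and $V\le Mn+O(a^2)$. Finally, $\norm c=2^k$ and $u\le ka$, so the second term in Theorem~\ref{thm:general} is at most $\eps a$.
\end{proof}

\section{The Optimality of the New Scheme}\label{sec:opt}

\subsection{The Optimal Variance for a Fixed Number of Sets}

Define
\[
W=\sum_{I\neq\emptyset}\Lambda(o_I)^2\,\nu_I\,U^{2-|I|},
\]
where $I$ ranges over sets of regions. We compare an arbitrary counter with a bitmap, a variant of linear counting \cite{Whang}. The \emph{bitmap} with $L$ cells and rate $\lambda$ hashes each element to $L$ independent bits, each equal to $1$ with probability $1-e^{-\lambda}$. The sketch is the bitwise OR of these vectors. Its likelihood is defined for all positive real region sizes, and, as in \cite{CKY}, the Cram\'er--Rao bound refers to this continuous parameter.

\begin{theorem}\label{thm:opt}
Fix $k$ and take $d=2^k-1$. There are constants $C_k,C_k'>0$ such that the following hold for all $U$ and $\eps$.
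\begin{enumerate}
\item[(a)] For every counter that is $\eps$-accurate on $[M,4M]$, every query and every input with $u\le U$, Algorithm~\ref{alg:pad} has MSE at most $C_k\,\eps^2W$.
\item[(b)] The bitmap with $L=\lceil128e/\eps^2\rceil$ and $\lambda=1/(4M)$ has an estimator that is $\eps$-accurate on $[M,4M]$. For every query and every input with all regions nonempty, its Cram\'er--Rao bound for $n$ is
\begin{equation}\label{eq:CR}
\frac1{L\lambda^2}\sum_{I\ne\emptyset}\Lambda(o_I)^2\prod_{x\in I}\bigl(e^{\lambda\nu_x}-1\bigr)\ \ge\ C_k'\,\eps^2W .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If the set of regions that occur in a tuple is $I$, the tuple contributes $\Lambda(o_I)^2$ to $Q_j$. There are at most $j^{|I|}\nu_Iu^{j-|I|}$ such tuples of length $j\ge|I|$. Hence
\[
V\le\frac MB\sum_{j\ge1}B^{2-j}Q_j\le\frac MB\sum_{I\neq\emptyset}\Lambda(o_I)^2\nu_IB^{2-|I|}\sum_{j\ge|I|}j^{|I|}8^{|I|-j}.
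\]
Both $M/B$ and the last sum are bounded in terms of $k$. Theorem~\ref{thm:general}, without its second term, completes the proof.

(b) Let $\widehat\pi$ be the fraction of cells that are zero, and put $F=\min\{4M,-\lambda^{-1}\ln\widehat\pi\}$. For a set of size $N\in[M,4M]$, the mean of $\widehat\pi$ is $\pi=e^{-\lambda N}\ge1/e$, and its variance is at most $\pi/L$. If $\widehat\pi\ge\pi/2$, then $|F-N|\le2|\widehat\pi-\pi|/(\lambda\pi)$. The opposite event has probability at most $4/(L\pi)$ by Chebyshev's inequality, and on it $|F-N|\le4M$. Thus
\[
\E\,(F-N)^2\le\frac4{L\pi\lambda^2}+\frac{64M^2}{L\pi}\le\frac{128eM^2}L\le\eps^2N^2 .
\]

Next consider one cell, and let $\xi\subseteq[k]$ list the sketches in which it equals $1$. The $L$ cells are independent and identically distributed, and
\[
\pi_S:=\Pr(\xi\cap S=\emptyset)=e^{-\lambda y(S)} .
\]
By Lemma~\ref{lem:ie}, applied to the indicator of each region, the linear map from $(\nu_x)_{x\ne\emptyset}$ to $(y(S))_{S\neq\emptyset}$ is invertible. The numbers $\pi_S$ are affine coordinates for the law of $\xi$. So the model is a smooth reparametrization of an open subset of the full multinomial family on $2^{[k]}$.

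In that family, the inverse Fisher information for the $\pi_S$ is the covariance matrix of the empirical frequencies, whose entries are $(\pi_{S\cup S'}-\pi_S\pi_{S'})/L$. Since $n=-\lambda^{-1}\sum_Sc_S\ln\pi_S$, the Cram\'er--Rao bound is
\[
\frac1{L\lambda^2}\sum_{S,S'}c_Sc_{S'}\Bigl(\frac{\pi_{S\cup S'}}{\pi_S\pi_{S'}}-1\Bigr).
\]
Now
\[
\frac{\pi_{S\cup S'}}{\pi_S\pi_{S'}}=e^{\lambda|X_S\cap X_{S'}|}=\prod_x\Bigl(1+(e^{\lambda\nu_x}-1)\,o_x(S)\,o_x(S')\Bigr).
\]
Expanding the product gives the left side of (\ref{eq:CR}). The inequality follows from $e^t-1\ge t$, from $L\le349/\eps^2$, and from the fact that $M/U$ is bounded above and below in terms of $k$.
\end{proof}

Part (b) shows that the bound in part (a) cannot be improved, in the Cram\'er--Rao sense, under the hypothesis of part (a). This is so even for an estimator that sees the whole sketch. We now specialize to the two-set problem of \cite{CKY}.

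\begin{corollary}
Let $k=2$, $a=|A_1|$, $b=|A_2|$ and $\alpha=|A_1\setminus A_2|$, and suppose that $u\le U\le6u$. For every counter that is $\eps$-accurate on $[M,4M]$, Algorithm~\ref{alg:pad} with $d=3$ estimates $|A_1\cap A_2|$ with MSE $O(\eps^2ab)$, and $\alpha$ with MSE $O(\eps^2\alpha u)$. When all three regions are nonempty, both orders equal those of the bitmap's Cram\'er--Rao bounds.
\end{corollary}

\begin{proof}
Let $n=|A_1\cap A_2|$ and $\beta=|A_2\setminus A_1|$. For the intersection, (\ref{eq:delta}) gives $W=nU+\alpha\beta+n\alpha\beta/U$. This is $\Theta(ab)$, because $nu+\alpha\beta=ab$. For the difference, $\Lambda(o_I)$ is $1$ if $\{1\}\in I$, and $0$ otherwise. So $W=\alpha U(1+\beta/U)(1+n/U)=\Theta(\alpha u)$. Apply Theorem~\ref{thm:opt}. The bitmap's bound is also $O(\eps^2W)$, since $\lambda\nu_x\le1$.
\end{proof}

For comparison, the triangle inequality applied to Scheme-1 gives only $O(\eps^2u^2)$ for both queries. The improvement is large when the sets have very different sizes, or when the difference is small.

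\subsection{The Number of Calls}\label{sub:calls}

A \emph{black-box estimator} may copy and merge sketches, insert dummy elements into a sketch (including an empty one), and call $F$. It sees only the values of $F$, and performs a bounded number of operations. It may be randomized and adaptive.

For $0<\eta<1$, define the \emph{approximate weight} of a set expression by
\[
\omega_\eta(\varphi)=\min\Bigl\{\sum_{S\ne\emptyset}|g_S|\ :\ \Bigl|\varphi(x)-\sum_{S\ne\emptyset}g_S\,o_x(S)\Bigr|\le\eta\ \text{ for all }x\Bigr\}.
\]

\begin{theorem}\label{thm:calls}
Let $\varphi$ be a set expression, let $\eta\in(0,1)$ be rational, and put $\omega=\omega_\eta(\varphi)$. Consider black-box estimators that are given $U$, and must work for all inputs with $u\le U$ and all counters that are $\eps$-accurate at all sizes.
\begin{enumerate}
\item[(a)] RMSE $\eta U+O(\eps U\sqrt{\log(k+1)})$ is attainable with $O\bigl(\omega^2(\eps^{-2}+\log^2(k+1))\bigr)$ calls to $F$.
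\item[(b)] If $\omega\ge4$, then for infinitely many $U$, RMSE at most $\eta U/7$ requires more than $\eps^2\omega^2/100$ calls.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\widetilde\varphi(x)=\sum_Sg_So_x(S)$ attain the minimum. Then $\widetilde\varphi/2$ is a query. Its coefficients are $g_S/2$ for $S\neq\emptyset$, and they sum to zero together with $c_\emptyset$, so $\norm c\le\omega$. Apply Theorem~\ref{thm:general} with $d=k$, Eq.~(\ref{eq:Vcrude}) and Lemma~\ref{lem:sample}, and double the result. Replacing $\varphi$ by $\widetilde\varphi$ changes the target by at most $\eta u$.

(b) \emph{The two inputs.} By linear programming duality, there is a rational vector $(\delta_x)_{x\neq\emptyset}$ such that $|\sum_x\delta_xo_x(S)|\le1$ for all $S$, and $\sum_x\delta_x\varphi(x)=\omega+\eta\norm\delta_1$. In particular $\norm\delta_1\ge\omega$. Dividing by $\norm\delta_1$, we may assume that
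\begin{equation}\label{eq:dual}
\norm\delta_1\le1,\qquad\sum_x\delta_x\varphi(x)\ge\eta,\qquad\Bigl|\sum_x\delta_xo_x(S)\Bigr|\le\frac1\omega\quad\text{for all }S.
\end{equation}
Take $U\ge4k$ such that $U/4$ and all $U\delta_x/2$ are integers. Both inputs have $U/4$ elements in region $[k]$ and one element in each region $\{i\}$. In addition, the first input has $(U/2)\max\{\delta_x,0\}$ elements in each region $x$, and the second has $(U/2)\max\{-\delta_x,0\}$.

Both unions have at most $U$ elements, and the two values of $n$ differ by at least $\eta U/2$. For $S\neq\emptyset$, the union sizes $y(S)$ and $y'(S)$ of the two inputs satisfy
\begin{equation}\label{eq:close}
y(S),\,y'(S)\ge U/4,\qquad|y(S)-y'(S)|\le U/(2\omega).
\end{equation}

\emph{The counter.} Hash uniformly into $[0,1]$, and let the sketch be the whole set $P$ of hash values. Put $F=|P|(1+\eps\gamma)$. Here $\gamma$ is taken from a countable family of independent standard normal variables in the seed, indexed by the set of $K$-bit prefixes of $P$. This counter is $\eps$-accurate at all sizes. Choose $K$ so large that, with probability at least $0.99$, no two of the input and dummy elements have the same prefix.

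\emph{Indistinguishability.} Every call concerns a set $X_S\cup Z$, where the estimator knows $S$ and $Z$. Different pairs $(S,Z)$ give different sets, because of the elements in the regions $\{i\}$. Couple the experiment with the ideal one in which no prefixes coincide. There, a repeated call repeats its answer. A new call returns an independent normal variable with mean $N=y(S)+|Z|$ and standard deviation $\eps N$, and with $N'=y'(S)+|Z|$ in place of $N$ for the second input.

If $S=\emptyset$, the two answer distributions agree. Otherwise (\ref{eq:close}) shows that $\rho=N/N'$ satisfies $|\rho-1|\le2/\omega\le1/2$. The Kullback--Leibler divergence between the two distributions is then
\[
\frac{\rho^2-1}2-\ln\rho+\frac{(\rho-1)^2}{2\eps^2}\le\frac{3(\rho-1)^2}{\eps^2}\le\frac{12}{\eps^2\omega^2}.
\]
With at most $\eps^2\omega^2/100$ calls, the chain rule bounds the divergence between the transcripts by $0.12$. By Pinsker's inequality and the coupling, the real transcripts have total variation distance at most $\sqrt{0.06}+0.02<0.3$. So on one of the two inputs, the error is at least $\eta U/4$ with probability at least $0.35$. The MSE is then at least $0.35\,\eta^2U^2/16>(\eta U/7)^2$.
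\end{proof}

Lemma~\ref{lem:weight} in the Appendix shows that the $k$-way intersection has approximate weight $2^{\Theta(\sqrt k)}$ for each fixed $\eta\le1/5$. Applying part (b) with parameter $1/5$, and part (a) with a rational parameter below $\eta/2$, gives the following.

\begin{corollary}
Fix $0<\eta\le1/35$ and let $\eps=1/k$. As $k\to\infty$, the number of calls that a black-box estimator needs in order to estimate a $k$-way intersection with RMSE $\eta U$, in the worst case over $U$, is $2^{\Theta(\sqrt k)}$.
\end{corollary}

\subsection{Padding and Hashing Are Both Needed}

The first proposition is a form of the barrier of Linial and Nisan \cite{LN}. It shows that no processing of the unpadded estimates can replace Algorithm~\ref{alg:pad}.

\begin{proposition}
For all large $k$, there are a counter that is $2^{-\Omega(\sqrt k)}$-accurate at all sizes, an integer $U$, and two inputs with $u\le U$, with the following property. The two inputs give the same estimates $F(X_S)$ for all $S$, and their $k$-way intersections differ in size by at least $U/10$.
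\end{proposition}

\begin{proof}
Use the inputs from the proof of Theorem~\ref{thm:calls}(b) with $\eta=1/5$, after averaging $\delta$ over all permutations of $[k]$. This preserves (\ref{eq:dual}), and makes $y(S)$ and $y'(S)$ depend only on $|S|$.

Consider the $k$ closed intervals with endpoints $y(S)$ and $y'(S)$, for $S\ne\emptyset$. By (\ref{eq:close}), each connected component of their union lies in $[U/4,\infty)$ and has length at most $kU/(2\omega)$. Let the sketch be the whole set of hash values. Let $F$ return its size, except that a size in one of these components is replaced by the left endpoint of the component. The relative error is at most $2k/\omega=2^{-\Omega(\sqrt k)}$, and the estimates for the two inputs agree.
\end{proof}

The second proposition shows that mergeability and accuracy are not enough if the sketch acts on the identifiers directly.

\begin{proposition}
For every $k\ge2$, there is a deterministic mergeable sketch with relative error at most $1/(k-1)$ on every set, for which two inputs have the same $k$ sketches, although one has intersection size $u$ and the other has intersection size $0$.
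\end{proposition}

\begin{proof}
Partition a fixed set $E$ into $k$ equal nonempty parts $E_1,\dots,E_k$. Let the sketch of $Y$ be $Y\cup E$ if $Y\supseteq E\setminus E_i$ for some $i$, and $Y$ otherwise. This is a closure operator, so two sketches are merged by taking the closure of their union. The size of the sketch lies between $|Y|$ and $(1+\frac1{k-1})|Y|$. The inputs $A_i=E$ and $A_i=E\setminus E_i$ have the same sketches.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that, under ideal hashing, a mergeable sketch that counts with small mean squared error also determines the size of every set expression. Random padding reduces the loss in inclusion--exclusion from a factor exponential in $k$ to $O(\sqrt{\log(k+1)})$, without changing the stored sketches. For a fixed number of sets, the resulting error matches the Cram\'er--Rao bound of a bitmap, for each expression and each Venn diagram with nonempty regions.

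Two questions remain open. The first is whether the logarithmic factor can be removed. The second concerns Theorem~\ref{thm:opt}(b), whose bitmap is only shown to be accurate on the range of sizes that the scheme uses. Accuracy at all sizes might allow a somewhat smaller error for very small intersections.

\appendix
\section*{Appendix}

The following estimate uses standard arguments from polynomial approximation. We include a proof for completeness.

\begin{lemma}\label{lem:weight}
For fixed $0<\eta\le1/5$, the $k$-way intersection satisfies $\omega_\eta=2^{\Theta(\sqrt k)}$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $v_i=1$ if $i\notin x$, and $v_i=0$ otherwise. Then $o_x(S)=1-\prod_{i\in S}v_i$, and the intersection is the function $\mathrm{NOR}(v)$.

For the upper bound, let $k\ge2$ and put $t(v)=(k+1-2\sum_iv_i)/(k-1)$. This lies in $[-1,1]$ for $v\ne0$. The Chebyshev polynomial $T_\kappa$ satisfies
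\[
T_\kappa(t(0))\ge\frac12\Bigl(\frac{\sqrt k+1}{\sqrt k-1}\Bigr)^\kappa\ge\frac12e^{2\kappa/\sqrt k}.
\]
For $\kappa=\lceil\frac12\sqrt k\ln(4/\eta)\rceil$, the polynomial $p(v)=T_\kappa(t(v))/T_\kappa(t(0))$ is therefore within $\eta/2$ of NOR. The absolute values of the coefficients of $t$ sum to at most $7$. By the Chebyshev recurrence, those of $p$ sum to at most $15^\kappa$, and reducing $v_i^2$ to $v_i$ does not increase this sum. Then $p(v)-p(1,\dots,1)$ is a combination of the functions $o_x(S)$, with error at most $\eta$ and weight at most $15^\kappa$.

For the lower bound, take an approximation with error at most $1/5$ and weight $\omega$, and write it as a polynomial in $v$. Set each variable to $0$ independently with probability $1/2$, and put $\kappa=\lceil\log_2(20\omega)\rceil$. The surviving monomials of degree greater than $\kappa$ have expected total weight at most $\omega2^{-\kappa-1}\le1/40$. So their weight exceeds $1/10$ with probability at most $1/4$. With probability at least $1/2$, at least $k/2$ variables remain free.

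Fix a restriction in which this weight is at most $1/10$ and at least $k/2$ variables are free, and delete the monomials of degree greater than $\kappa$. The result has degree at most $\kappa$ and approximates NOR on the free variables within $3/10$. Nisan and Szegedy \cite{NS} proved that approximating NOR on $r$ variables within $1/3$ requires degree $\Omega(\sqrt r)$. Hence $\kappa=\Omega(\sqrt k)$.
\end{proof}

\end{document}
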